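# WHEN D-OPTIMAL ACTIVE INFERENCE FORGETS THE PREDICTOR'S UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active inference spends a label budget where a predictive model is uncertain. The recent `OptAPI` framework combines this principle with D-optimality and learns an uncertainty surrogate from pilot labels. We ask how much the D-optimal policy depends on that surrogate. For generalized linear models whose predictor is no worse than the working model, the answer is governed by the principal angles between the feature space and its product with the surrogate's error. We prove a sharp efficiency bound in terms of these angles, a bound on the number of labels that change, and a converse.

In flexible models, the part of the uncertainty explained by the regressors is almost irrelevant. For polynomial regression of degree $m$, a log-Lipschitz error costs $O(1/m)$ of the effective sample size, for every bounded covariate distribution and every budget. This rate is attained. We also find the limiting optimal policy, which is built on the arcsine law, and the exact second-order loss for trigonometric regression.

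## 1 INTRODUCTION

### 1.1 MOTIVATION AND PROBLEM FORMULATION

Prediction-powered inference corrects machine predictions with a small number of trusted labels (Angelopoulos et al., 2023a;b). Active inference chooses those labels, favoring points with uncertain predictions (Zrnic and Candès, 2024). For a mean, the best labeling probability is proportional to the root mean squared prediction error, as in Neyman (1934).

For a vector parameter, `OptAPI` (Anonymous, 2027) minimizes the volume of the confidence ellipsoid. Its optimal probability is the same error scale multiplied by a leverage factor. However, the leverage factor is computed from a covariance matrix that also contains the errors, so the two factors can cancel. This leads to the question studied here:

*How much of the predictor's uncertainty survives in the D-optimal policy, and what is lost by getting it wrong?*

Consider a generalized linear working model with features $\phi(X)\in\mathbb R^p$ and population fit $f_0(X)$, so that the score at the target is $\{f_0(X)-Y\}\phi(X)$. Given a predictor $f$ and a power-tuning parameter $\lambda$, put

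$$s(x)=\mathbb E[(Y-f_0)^2\mid X=x],\qquad v(x)=\mathbb E[\{Y-\lambda f-(1-\lambda)f_0\}^2\mid X=x].$$

The function $v$ is the uncertainty that `OptAPI` estimates from its pilot. If $X$ is labeled with probability $\pi(X)$, the score variance of the active estimator is

$$V(\pi)=\mathbb E[w_\pi\phi\phi^\top],\qquad w_\pi=s+(1/\pi-1)v. \tag{1.1}$$

For a budget fraction $\rho\in(0,1)$, let $\Pi_\rho=\{\pi:0<\pi\le1,\ \mathbb E\pi\le\rho\}$. The D-optimal policy $\pi^\star$ minimizes $F(\pi)=p^{-1}\log\det V(\pi)$ over $\Pi_\rho$. We evaluate a policy by

$$\operatorname{Eff}(\pi)=\exp\{F(\pi^\star)-F(\pi)\},$$

which is its effective sample size as a fraction of the oracle's.

### 1.2 CONTRIBUTION AND ORGANIZATION

- **A geometric measure of the surrogate's value.** A policy built from a misscaled surrogate has efficiency at least the geometric mean of $p$ squared cosines of principal angles. The sines control how many labels change. A converse shows that large angles force a loss (Theorem 1).
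- **Distribution-free bounds.** For polynomials of degree $m$ in $d$ regressors, the loss is of order at most $d/(m+d)$ (Corollary 1). For an affine error in one regressor, we find the exact worst case.
- **Exact asymptotics.** We identify the limiting policy in every dimension and at every budget (Theorem 2). On the circle, uncertainty first enters at order $1/p$, through a half-Laplacian, and its value is of order $1/p^2$ (Theorem 3).

**Organization.** Section 2 discusses earlier work. Section 3 states the results, Section 4 gives examples that establish sharpness, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2 EXISTING WORKS

**Active inference and optimal subsampling.** Li et al. (2025) protect active inference against poor uncertainty scores by interpolating toward uniform sampling. Sfyraki and Wang (2026) examine the weight given to uncertainty in sequential mean estimation. Imberg et al. (2023) derive optimality conditions and algorithms for subsampling under the D-criterion, among others. Formula (1.1), the fixed-point equation (3.1) and its water-filling step come from Anonymous (2027), who study pilot quality by simulation. For one parameter, the loss from a wrong variance is controlled by the classical Kantorovich inequality.

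**Polynomial designs and Lewis weights.** Classical D-optimal designs, which maximize an information determinant, converge weakly to an equilibrium measure as the degree grows (Bloom et al., 2010). This is the closest analogue of Theorem 2. Our criterion is different, since the design enters (1.1) through its reciprocal and is capped at one.

When $s=v$ and the cap is slack, (3.1) is the equation for $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Meyer et al. (2023) show that a clipped arcsine density approximates the Lewis weights of unweighted polynomials on an interval within polylogarithmic factors. Their bounds are pointwise and also cover other exponents. For $\ell_1$, we obtain the limit with general weights in any dimension, and the next term on the circle.

**Borrowed tools.** The determinant ratio in Theorem 1 has the form of the least-squares efficiency studied by Bloomfield and Watson (1975). Bound (B.2) is a multivariate form of a variance estimate for orthogonal polynomial ensembles (Breuer and Duits, 2014). We also use the contraction argument of Cohen and Peng (2015) and classical Szegő theory (Simon, 2005).

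Table 1: Results on designs for polynomial models.

| Work | Object | Conclusion |
|---|---|---|
| Bloom et al. (2010) | Information determinant | Weak limit |
| Meyer et al. (2023) | Lewis weights on an interval | Approximation within polylogarithmic factors |
| This paper | Determinant of (1.1) | Sharp finite-degree bounds, $L^1$ limit, second-order term |

## 3 METHODOLOGY

### 3.1 GENERAL FRAMEWORK

We work under Assumption 1 of Appendix A, whose main content is $0<v\le s$. Equality $v=s$ holds when $\lambda=0$ or $f=f_0$. By convexity, $v\le s$ holds for all $\lambda\in[0,1]$ if $f$ is at least as accurate as $f_0$ at each $x$. Remark 2 covers other predictors.

**Lemma 1 (Oracle policy).** *The minimizer $\pi^\star$ exists and is almost surely unique. It is the only policy with finite $V(\pi)$ and $\mathbb E\pi=\rho$ such that, for some water level $\eta>0$,*

$$\pi=\min\{1,\eta u\},\qquad u^2=v\,\phi^\top V(\pi)^{-1}\phi. \tag{3.1}$$

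Now suppose that the analyst misjudges the error scale by an unknown factor $\sigma(x)>0$ and designs with

$$(\hat s,\hat v)=(s,v)/\sigma^2,\qquad \Gamma=\operatorname{ess\,sup}\sigma/\operatorname{ess\,inf}\sigma<\infty.$$

Let $\hat\pi$ be the D-optimal policy for $(\hat s,\hat v)$. Write $\hat\eta$ for its water level and $\hat w=\hat s+(1/\hat\pi-1)\hat v$ for its weight. The choice $\hat s=\hat v=1$ gives the *pilot-free policy*, which depends on unlabeled data alone.

Let $\Phi$ be the span of the coordinates of $\phi$. Let $\vartheta_1,\dots,\vartheta_p$ be the principal angles between $\Phi$ and $\sigma\Phi$ in $L^2(\hat w\,\mathbb P_X)$, and define

$$\delta=-\frac1p\sum_{j=1}^p\log\cos^2\vartheta_j .$$

### 3.2 THE VALUE OF THE SURROGATE

**Theorem 1 (Principal angles).** *Under Assumption 1:*

*(a) At every budget,*

$$\operatorname{Eff}(\hat\pi)\ge e^{-\delta}=\Big(\prod_j\cos^2\vartheta_j\Big)^{1/p}.$$

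*Equality is attainable for any prescribed angles in $[0^\circ,90^\circ)$.*

*(b) At every budget, $\frac12\mathbb E|\pi^\star-\hat\pi|\le\hat\eta^2\sum_j\sin\vartheta_j$. If $s=v$ and $\hat\pi<1$, then $\hat\eta^2=\rho/p$, so*

$$\frac{\mathbb E|\pi^\star-\hat\pi|}{2\rho}\le\frac1p\sum_j\sin\vartheta_j. \tag{3.2}$$

*(c) If $s=v$, $\Gamma>1$ and $\hat\pi\le\Gamma^{-2}$, then $\operatorname{Eff}(\hat\pi)\le1-(\delta/\log\Gamma)^2$.*

**Remark 1.** The left side of (3.2) is the share of the budget spent on different points when both policies use common random numbers. In the setting of (c), with $\Gamma$ fixed, the loss vanishes if and only if $\delta\to0$. An error in the surrogate is therefore harmless exactly when the model is nearly closed under multiplication by it.

Polynomial models have this closure property. Let $T=T(X)\in\mathbb R^d$ be the regressors. The predictor and the policy may use all of $X$.

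**Corollary 1 (Polynomial models).** *Under Assumption 1, let $\Phi$ consist of the polynomials in $T$ of total degree at most $m$, so that $p=\binom{m+d}{d}$.*

*(i) If $\|T\|\le R$ and $\log\sigma$ is a $B$-Lipschitz function of $T$, then*

$$\operatorname{Eff}(\hat\pi)\ge\exp\Big(-\frac{d}{m+d}B^2R^2\Big).$$

*(ii) If $\sigma$ is a ratio of polynomials in $T$ of degree at most $k\le m$, then*

$$\operatorname{Eff}(\hat\pi)\ge\Big\{\frac{4\Gamma}{(1+\Gamma)^2}\Big\}^{dk/(m+1)}.$$

*If also $s=v$ and $\hat\pi<1$, the share in (3.2) is at most $dk/(m+1)$, however large $\Gamma$ is.*

**Remark 2.** Two extensions are proved in Appendix B.

- The analyst need not know $s/v$. If the design uses $\hat s=\hat v=v/\sigma^2$, the lower bounds on efficiency hold after division by $1+\|\hat\pi(s/v-1)\|_\infty$. This covers the pilot-free policy whenever $v$ is bounded above and away from zero.
- The condition $v\le s$ can be dropped for policies bounded by $1/2$. In case (i), suppose that $\hat\pi\le1/2$ has mean $\rho$ and solves (3.1) for the surrogate. Then $F(\hat\pi)-F(\pi)\le2B^2R^2d/(m+d)$ for every $\pi\in\Pi_\rho$ with $\pi\le1/2$.

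### 3.3 THE LIMITING POLICY

Let $\mu$ be the product arcsine law on $[-1,1]^d$, and suppose that $T$ has density $r>0$ with respect to $\mu$. Write $\bar g(t)=\mathbb E[g(X)\mid T=t]$, and define

$$\psi_x(z)=\{s(x)/v(x)-1\}z^2+\max(z,z^2).$$

For $c>0$, let $a(t)$ be the unique positive solution of

$$\mathbb E\big[\psi_X\big(a(t)\sqrt{v(X)}\big)\mid T=t\big]=c/r(t). \tag{3.3}$$

Set $\pi_\infty=\min\{1,a(T)\sqrt{v(X)}\}$, with $c$ chosen so that $\mathbb E\pi_\infty=\rho$.

**Theorem 2 (Arcsine limit).** *Under Assumption 2, the D-optimal policies $\pi_m^\star$ for degree $m$ satisfy*

$$\mathbb E|\pi_m^\star-\pi_\infty|\to0 .$$

*For every fixed $\pi\in\Pi_\rho$ bounded away from zero,*

$$\operatorname{Eff}_m(\pi)\to\exp\int\log(\bar w_{\pi_\infty}/\bar w_\pi)\,d\mu. \tag{3.4}$$

*The policy $\pi_\infty$ is unchanged if $s$ and $v$ are multiplied by the same positive function of $T$.*

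**Remark 3.** When $s=v$, the limit is

$$\pi_\infty=\frac{\rho}{r(T)}\cdot\frac{\sqrt{v(X)}}{\mathbb E[\sqrt{v(X)}\mid T]},$$

provided that this expression is at most one. The labeled regressors follow the arcsine law. Uncertainty matters only among points with the same regressors.

If $X=T$ and $s=v$, then $\pi_\infty=\min(1,c/r)$ at every budget, with no dependence on $v$. The limiting gain over uniform sampling is $\exp\int\log(\pi_\infty/\rho)\,d\mu$. As $\rho\to0$ it tends to $\exp\mathrm{KL}(\mu\|\mathbb P_T)$, which is about $1.27^d$ for uniform $T$.

### 3.4 THE SECOND-ORDER TERM

On the circle, let $\mu$ be the uniform law. Let $|D|$ be the half-Laplacian, which multiplies the $k$th Fourier coefficient by $|k|$.

**Theorem 3 (Exact value of the surrogate).** *Let $X$ have density $r$ with respect to $\mu$, and let $\Phi$ be the trigonometric polynomials of degree at most $m$, so that $p=2m+1$. Suppose that $s=v$ and $\hat s=\hat v$, that $r,v,\hat v$ are fixed positive $C^2$ functions, and that $\rho<\min r$. Then, uniformly on the circle,*

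$$\pi_m^\star=\frac\rho r\Big\{1+\frac{|D|\log(vr^2)}{p}+o(p^{-1})\Big\}.$$

*Moreover,*

$$-\log\operatorname{Eff}_m(\hat\pi_m)=\frac1{2p^2}\int\Big\{\Big(\log\frac v{\hat v}\Big)'\Big\}^2d\mu+o(p^{-2}).$$

**Remark 4.** The exponent two in Theorem 1(c) cannot be lowered. The strong Szegő theorem states that, for real $g\in C^2$, the $p\times p$ Toeplitz matrix of $e^g$ has log-determinant $pg_0+\sum_{k\ge1}k|g_k|^2+o(1)$ (Simon, 2005). Take $r=\hat v=1$, a nonconstant $g=\log\sigma$, and $\rho\le\Gamma^{-2}$. Formula (B.1) then gives $p\delta\to2\sum_{k\ge1}k|g_k|^2$. By Theorem 3, the loss is of order $\delta^2$.

## 4 EXAMPLES

All examples are computed analytically and have $s=v$.

### 4.1 GROUP MEANS: EQUALITY IN THEOREM 1(a)

Let $X=(J,Z)$ with $J$ uniform on $\{1,\dots,p\}$, and let $\phi$ be the indicator vector of $J$. Take $\hat v=1$ and $\rho\le1/\Gamma$. Equation (3.1) is solved by $\hat\pi=\rho$ and $\pi^\star=\rho\sigma/\mathbb E[\sigma\mid J]$. Hence

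$$\operatorname{Eff}(\hat\pi)^p=\prod_j\frac{\mathbb E[\sigma\mid J=j]^2}{\mathbb E[\sigma^2\mid J=j]}=\prod_j\cos^2\vartheta_j .$$

Each factor can take any value in $(0,1]$.

### 4.2 HETEROSKEDASTIC POLYNOMIAL REGRESSION: THE WORST CASE

Let $X=T$ be supported on $t_\pm=\pm1$ and $m\ge1$ distinct interior points, and take $\hat v=1$. Give $t_i$ probability

$$P_i\propto\gamma_i\prod_{j\ne i}|t_i-t_j|^{-1},$$

where $\gamma_\pm>0$, $\gamma_++\gamma_-=1$, and $\gamma_i=1/\epsilon$ at interior points. Take $\rho\le\min_iP_i$, so that the cap is irrelevant, and put $q_i=P_i\pi_i/\rho$. The Cauchy–Binet and Vandermonde formulas give

$$\det V(\pi)\propto\frac{\sum_iq_i/(\gamma_i\sigma_i)^2}{\prod_iq_i}.$$

As $\epsilon\downarrow0$, the right side decreases locally uniformly to a constant multiple of

$$\Big(\frac{\gamma_+^2\sigma_+^2}{q_+}+\frac{\gamma_-^2\sigma_-^2}{q_-}\Big)\Big/\prod_{i\text{ interior}}q_i .$$

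This limit diverges at the boundary of the simplex. Its unique minimizer gives mass $1/p$ to each interior point and splits the remaining $1/p$ in proportion to $\gamma_\pm\sigma_\pm$. The minimizers therefore converge, both for $\sigma$ and for the constant surrogate, and

$$\operatorname{Eff}(\hat\pi)^{m+1}\to\frac{(\gamma_+\sigma_++\gamma_-\sigma_-)^2}{\gamma_+\sigma_+^2+\gamma_-\sigma_-^2}.$$

Let $\sigma$ be affine with $\sigma_-=1$ and $\sigma_+=\Gamma$, and take $\gamma_+=1/(1+\Gamma)$. The limit is $4\Gamma/(1+\Gamma)^2$, so Corollary 1(ii) gives the exact worst case for $d=k=1$. For example, if the noise scale triples linearly across the range, the worst-case efficiency of the pilot-free policy is $75\%$ for a mean and $95.3\%$ for a quintic.

For $\sigma=e^{Bt}$ and $\gamma_\pm=1/2$, the loss $-\log\operatorname{Eff}$ tends to $\log(1+\tanh^2B)/(m+1)$. Thus, for $d=1$, Corollary 1(i) has the right rate, and its constant is sharp as $B\to0$.

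### 4.3 FOLLOWING THE UNCERTAINTY CAN HURT

Let $X=T$ have the arcsine law. Let $v$ be nonconstant and bounded above and away from zero, and let $\rho$ be small. By Theorem 2, uniform sampling is asymptotically D-optimal. The usual rule $\pi\propto\sqrt v$, even with the true $v$, has limiting efficiency

$$\exp(\mathbb E\log\sqrt v)/\mathbb E\sqrt v<1.$$

On the circle, the surrogate $\hat v=v\exp(\epsilon\cos kt)$ has leading loss $\epsilon^2k^2/(4p^2)$. This exceeds the loss of the pilot-free policy when $\epsilon^2k^2>2\int(v'/v)^2d\mu$. A surrogate with arbitrarily small uniform error can therefore be worse than no surrogate.

## 5 CONCLUDING REMARK

In flexible models, the D-optimal policy cancels the part of the predictor's uncertainty that is a smooth function of the regressors. Its gain over uniform sampling comes from rebalancing the regressors and from uncertainty that varies given them. This suggests fitting surrogates to side information that the working model does not contain.

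Our results concern the asymptotic covariance, so the sample size tends to infinity before the degree does. They imply little cancellation for a linear model with many regressors, where $d/(m+d)$ is close to one. The second-order term on the interval and the sharp constants for $d>1$ remain open.

---

# APPENDIX

**Overview.** Section A gives the assumptions, a lemma on Gram determinants and the proof of Lemma 1. Section B proves the finite-degree results. Sections C and D prove Theorems 2 and 3.

## A USEFUL LEMMAS AND TECHNICAL ASSUMPTIONS

**Assumption 1.** Almost surely, $0<v\le s$ and $\phi\ne0$. The matrix $V_0=\mathbb E[s\phi\phi^\top]$ is finite and positive definite.

**Assumption 2.** In the setting of Section 3.3, the functions $s,v$ do not depend on $m$. They satisfy $0<v\le s$, $\mathbb Es<\infty$ and $\int\log(r\bar s)\,d\mu>-\infty$.

For fixed $f$ and $\lambda$, independence of $m$ holds from the first degree at which the working model is correct for $\mathbb E[Y\mid T]$. We set $F(\pi)=\infty$ if $V(\pi)$ is not finite.

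Call $w>0$ a *weight* if $G(w)=\mathbb E[w\phi\phi^\top]$ is finite. Define

$$L(w)=p^{-1}\log\det G(w),\qquad h_w=p^{-1}w\,\phi^\top G(w)^{-1}\phi .$$

The leverage $h_w$ is a probability density with respect to $\mathbb P_X$.

**Lemma A.1.** *Let $w,w'$ be weights.*

*(i) $\mathbb E[h_w\log(w'/w)]\le L(w')-L(w)\le\log\mathbb E[h_ww'/w]$.*

*(ii) $2L(\sqrt{ww'})\le L(w)+L(w')$.*

*(iii) If $w'\le w$ on a set $A$ and $w'\ge w$ off $A$, then $\mathbb E[h_{w'}1_A]\le\mathbb E[h_w1_A]$.*

*(iv) For bounded $g$, put $w_t=e^{tg}w$ and $\Lambda(t)=L(w_t)$. Let $P_t$ be the orthogonal projection onto $\Phi$ in $L^2(w_t\mathbb P_X)$, with kernel $K_t$. Then $\Lambda'(t)=\mathbb E[gh_{w_t}]$ and, for an independent copy $X'$,*

$$p\Lambda''(t)=\|(I-P_t)gP_t\|_{\rm HS}^2=\tfrac12\mathbb E\big[\{g(X)-g(X')\}^2K_t(X,X')^2w_t(X)w_t(X')\big].$$

**Proof.** (i) Choose a basis in which $G(w)=I$ and $G(w')$ is diagonal. The $j$th diagonal entry is the mean of $w'/w$ under the density $w\phi_j^2$. Jensen's inequality for each $j$ gives the lower bound. The arithmetic–geometric mean inequality gives the upper bound.

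(ii) The Gram matrix of $(\sqrt w\phi,\sqrt{w'}\phi)$ is positive semidefinite. Hence $G(\sqrt{ww'})G(w)^{-1}G(\sqrt{ww'})\preceq G(w')$, and we take determinants.

(iii) Put $G_1=G(w1_A)$ and $G_2=G(w1_{A^c})$. Then

$$p\,\mathbb E[h_w1_A]=\operatorname{tr}\{G_1(G_1+G_2)^{-1}\}=p-\operatorname{tr}\{G_2(G_1+G_2)^{-1}\}.$$

The first form is nonincreasing in $G_2$, and the second is nondecreasing in $G_1$.

(iv) Differentiate in a basis that is orthonormal for $w_t$. This gives $p\Lambda'=\operatorname{tr}G(gw_t)$ and $p\Lambda''=\operatorname{tr}G(g^2w_t)-\operatorname{tr}\{G(gw_t)^2\}$. Both displayed expressions expand to the latter. □

**Proof of Lemma 1.** For $A\succ0$, put $u_A^2=v\phi^\top A^{-1}\phi$. Let $\pi_A=\min(1,\eta u_A)$, with $\eta$ chosen so that $\mathbb E\pi_A=\rho$. For every $\pi\in\Pi_\rho$,

$$\frac{u_A^2(\pi-\pi_A)}{\pi_A^2}\le\frac{\pi-\pi_A}{\eta^2},\qquad\text{and hence}\qquad\mathbb E\frac{u_A^2(\pi-\pi_A)}{\pi_A^2}\le0. \tag{A.1}$$

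Indeed, equality holds pointwise where $\pi_A<1$. Elsewhere, $u_A^2\ge\eta^{-2}$ and $\pi-\pi_A\le0$.

By (A.1) and convexity of $1/\pi$, the policy $\pi_A$ minimizes $\operatorname{tr}\{A^{-1}V(\pi)\}$. The minimum is finite, since $u_A^2/\pi_A\le u_A^2+u_A/\eta$. It is concave in $A^{-1}$ and hence continuous. The function

$$Q(A)=\log\det A+\operatorname{tr}\{A^{-1}V(\pi_A)\}\ge\log\det A+\operatorname{tr}(A^{-1}V_0)$$

therefore has compact sublevel sets and attains its minimum. We also have

$$Q(V(\pi_A))\le\log\det V(\pi_A)+p\le Q(A),$$

and the last inequality is strict unless $A=V(\pi_A)$. So a minimizer of $Q$ yields a solution $\pi^\star$ of (3.1).

For fixed $x$, the second derivative of $\log w_\pi$ in $\pi$ is

$$\frac1{\pi^2}-\Big\{\frac{s-v}{v+(s-v)\pi}\Big\}^2, \tag{A.2}$$

which is positive. For any solution $\pi^\star$ and any feasible $\pi$ with finite $F(\pi)$, Lemma A.1(i), the tangent inequality and (A.1) give

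$$F(\pi)-F(\pi^\star)\ge\mathbb E\Big[h_{w_{\pi^\star}}\log\frac{w_\pi}{w_{\pi^\star}}\Big]\ge-\frac1p\mathbb E\frac{u^2(\pi-\pi^\star)}{\pi^{\star2}}\ge0. \tag{A.3}$$

The middle inequality is strict unless $\pi=\pi^\star$ almost surely. □

## B PROOFS FOR FINITE DEGREE

**Proof of Theorem 1.** Put $\Lambda(t)=L(\sigma^t\hat w)$ and $h_t=h_{\sigma^t\hat w}$. The cosines of the principal angles are the singular values of $G(\hat w)^{-1/2}G(\sigma\hat w)G(\sigma^2\hat w)^{-1/2}$. Therefore

$$\delta=\Lambda(0)-2\Lambda(1)+\Lambda(2)=\int_0^2\min(t,2-t)\Lambda''(t)\,dt,\qquad F(\hat\pi)=\Lambda(2). \tag{B.1}$$

*(a) Efficiency.* Define $b=\hat s-\hat v+\hat v\pi^\star/\hat\pi^2$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$\hat w^2\le(\hat s-\hat v+\hat v/\pi^\star)\,b,\qquad\text{so}\qquad(\sigma\hat w)^2\le w_{\pi^\star}b .$$

Since $b=\hat w+\hat v(\pi^\star-\hat\pi)/\hat\pi^2$, inequality (A.1) for the surrogate gives $\mathbb E[h_0b/\hat w]\le1$. Thus $b$ is a weight, and $L(b)\le\Lambda(0)$ by Lemma A.1(i).

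Lemma A.1(ii) and monotonicity of $L$ now yield $2\Lambda(1)\le F(\pi^\star)+\Lambda(0)$. By (B.1), $F(\hat\pi)-F(\pi^\star)\le\delta$. Section 4.1 gives the equality cases.

*(b) Labels.* Let $z^\star$ and $\hat z$ denote $\eta u$ in (3.1) for the true and surrogate problems, and let $h^\star=h_{w_{\pi^\star}}$. The two problems share the function $\psi$, because $s/v=\hat s/\hat v$. Substituting (3.1) into the definition of leverage gives

$$\psi(z^\star)=p\eta^{\star2}h^\star,\qquad\psi(\hat z)=p\hat\eta^2h_0 .$$

Suppose first that $\eta^\star\le\hat\eta$, and let $A=\{\pi^\star>\hat\pi\}$. The slope of $\psi$ is at least one, so on $A$,

$$\pi^\star-\hat\pi\le z^\star-\hat z\le\psi(z^\star)-\psi(\hat z)\le p\hat\eta^2(h^\star-h_0).$$

We have $w_{\pi^\star}\le\sigma^2\hat w$ on $A$, and the reverse inequality off $A$. Lemma A.1(iii) gives $\mathbb E[h^\star1_A]\le\mathbb E[h_21_A]$. Both policies have mean $\rho$, so

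$$\tfrac12\mathbb E|\pi^\star-\hat\pi|\le p\hat\eta^2\,\big|\mathbb E[(h_2-h_0)1_A]\big| .$$

If $\eta^\star>\hat\eta$, take $A=\{\hat\pi>\pi^\star\}$ instead. Then $\hat\pi-\pi^\star\le p\hat\eta^2(h_0-h^\star)$ on $A$, and $\mathbb E[h^\star1_A]\ge\mathbb E[h_21_A]$. The same bound follows.

Let $P$ and $P'$ project onto $\Phi$ and $\sigma\Phi$ in $L^2(\hat w\mathbb P_X)$. Then $p\,\mathbb E[(h_2-h_0)1_A]=\operatorname{tr}\{1_A(P'-P)\}$. The nonzero eigenvalues of $P'-P$ are $\pm\sin\vartheta_j$, and $0\le1_A\le I$. The trace is therefore at most $\sum_j\sin\vartheta_j$ in absolute value.

If $s=v$ and $\hat\pi<1$, then $\hat\pi=\psi(\hat z)=p\hat\eta^2h_0$. Taking expectations gives $p\hat\eta^2=\rho$.

*(c) Converse.* Here $\hat\pi=\rho h_0$ and $\Gamma^{-2}\le h_2/h_0\le\Gamma^2$. Put $\beta=\mathbb E\sqrt{h_0h_2}\ge\Gamma^{-1}$. The policy $\pi'=\hat\pi\sqrt{h_2/h_0}/\beta$ has mean $\rho$ and is at most $\Gamma^2\hat\pi\le1$. By Lemma A.1(i),

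$$\operatorname{Eff}(\hat\pi)\le e^{F(\pi')-F(\hat\pi)}\le\mathbb E[h_2\hat\pi/\pi']=\beta^2 .$$

Let $\Delta=\frac12\mathbb E|h_2-h_0|$. Factoring $h_2-h_0$ as a difference of squares and applying Cauchy–Schwarz gives $\Delta^2\le1-\beta^2$. Finally, convexity of $\Lambda$ gives

$$\delta\le\Lambda'(2)-\Lambda'(0)=\mathbb E[(h_2-h_0)\log\sigma]\le\Delta\log\Gamma .\qquad\square$$

**Proof of Corollary 1.** (i) Let $g$ be a $B$-Lipschitz function of $T$. For any weight, the kernel formula in Lemma A.1(iv) gives

$$p\Lambda''(t)\le B^2\sum_{i=1}^d\|(I-P_t)T_iP_t\|_{\rm HS}^2 .$$

Choose an orthonormal basis of $\Phi$ that begins with a basis of the polynomials of degree at most $m-1$. Each $(I-P_t)T_i$ annihilates those elements. There are $pd/(m+d)$ remaining elements, and each satisfies $\sum_i\|T_i\phi_j\|^2\le R^2$. Hence

$$0\le\Lambda''(t)\le B^2R^2d/(m+d). \tag{B.2}$$

Apply this to $g=\log\sigma$ in (B.1), and use Theorem 1(a).

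(ii) Write $\sigma=Q_1/Q_2$. For every polynomial $U$ of degree at most $m-k$, the function $Q_1U=\sigma Q_2U$ lies in $\Phi\cap\sigma\Phi$. The fraction of nonzero angles is therefore at most

$$1-\prod_{i=1}^d\Big(1-\frac k{m+i}\Big)\le\frac{dk}{m+1}.$$

Rescale so that $1\le\sigma\le\Gamma$. For a unit vector $U\in\Phi$, put $y=\langle U,\sigma U\rangle$. Since $\sigma^2\le(1+\Gamma)\sigma-\Gamma$,

$$\|\sigma U\|^2\le(1+\Gamma)y-\Gamma\le\frac{(1+\Gamma)^2}{4\Gamma}y^2 .$$

Thus every $\cos^2\vartheta_j$ is at least $4\Gamma/(1+\Gamma)^2$. Parts (a) and (b) of Theorem 1 finish the proof. □

**Proof of Remark 2.** For the first extension, apply Theorem 1(a) to the pair $(v,v)$. Then use $w_\pi\ge v/\pi$ and $w_{\hat\pi}=(v/\hat\pi)\{1+\hat\pi(s/v-1)\}$.

For the second, expression (A.2) is nonnegative on $(0,1/2]$ for all $s,v>0$. Write $\hat w_\pi=w_\pi/\sigma^2$. The argument for (A.3) gives $\mathbb E[h_0\log(\hat w_\pi/\hat w)]\ge0$. Lemma A.1(i) then gives $F(\pi)\ge\Lambda(0)+2\Lambda'(0)$. Since $F(\hat\pi)=\Lambda(2)$, Taylor's formula and (B.2) prove the claim. □

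## C PROOF OF THE ARCSINE LIMIT

**Proof of Theorem 2.** The left side of (3.3) increases continuously and strictly from $0$ to $\infty$ in $a$. Hence $\pi_\infty$ is continuous and nondecreasing in $c$, with limits $0$ and $1$, and the budget determines it. Multiplying $(s,v)$ by $\sigma(T)^2$ leaves $\psi$ unchanged and replaces $a$ by $a/\sigma$. This proves the invariance statement.

*Step 1: The Chebyshev basis.* Let $\phi_n$, $|n|\le m$, be the products of Chebyshev polynomials that are orthonormal for $\mu$. Put $k_m=\|\phi\|^2/p$. With $t_i=\cos\alpha_i$,

$$\phi_n^2=\prod_{i:n_i>0}(1+\cos2n_i\alpha_i).$$

Thus $0<k_m\le2^d$ and $\int k_m\,d\mu=1$. Also, $\int\phi_n^2\phi_{n'}^2\,d\mu=1$ unless $n$ and $n'$ agree in some coordinate. The fraction of such pairs is at most $d^2/(m+d)$. It follows that $\int k_m^2\,d\mu\to1$, so $k_m\to1$ in $L^2(\mu)$.

*Step 2: A Szegő limit.* Put $L_m(W)=p^{-1}\log\det\int W\phi\phi^\top d\mu$, so that $F_m(\pi)=L_m(r\bar w_\pi)$. We claim that

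$$L_m(W)\to\int\log W\,d\mu\qquad\text{if }W,\log W\in L^1(\mu).$$

Lemma A.1(i), with base measure $\mu$, gives

$$L_m(W)\ge\int k_m\log W\,d\mu. \tag{C.1}$$

With Step 1, this proves the lower bound.

For the upper bound, fix $\epsilon,\zeta>0$. Choose a Lipschitz $U\ge\epsilon$ with $\|U-\max(W,\epsilon)\|_{L^1(\mu)}\le\zeta$. Taylor's formula and (B.2) give $L_m(U)=\int k_m\log U\,d\mu+O(1/m)$. Since $h_U/U\le2^d/\epsilon$, Lemma A.1(i) gives $L_m(W)-L_m(U)\le2^d\zeta/\epsilon$. Hence

$$\limsup_m L_m(W)\le\int\log\max(W,\epsilon)\,d\mu+(2^d+1)\zeta/\epsilon .$$

Let $\zeta\to0$ and then $\epsilon\to0$ to obtain the claim.

If $\pi$ is bounded away from zero, then $s\le w_\pi\le s/\inf\pi$. The claim therefore gives

$$F_m(\pi)\to J(\pi):=\int\log(r\bar w_\pi)\,d\mu .$$

*Step 3: Comparison with $\pi_\infty$.* Write $w_\infty=w_{\pi_\infty}$. Since $a^2w_\infty=\psi(a\sqrt v)$, equation (3.3) says that $a^2\bar w_\infty=c/r$. For a policy $\pi$ with mean $\rho$, put

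$$y=(r/c)\,\mathbb E[\pi-\pi_\infty\mid T],\qquad\text{so that}\qquad\int y\,d\mu=0 .$$

As in (A.1), $v(\pi-\pi_\infty)/\pi_\infty^2\le(\pi-\pi_\infty)/a^2$. Therefore

$$\mathbb E[v(\pi-\pi_\infty)/\pi_\infty^2\mid T]\le\bar w_\infty y. \tag{C.2}$$

As in the proof of Theorem 1(a), the positive function $b=w_\infty+v(\pi-\pi_\infty)/\pi_\infty^2$ satisfies $w_\infty^2\le w_\pi b$. By (C.2), $0<\bar b\le\bar w_\infty(1+y)$, so $1+y$ is a probability density with respect to $\mu$. Conditional Cauchy–Schwarz gives

$$N:=\log\{\bar w_\pi(1+y)/\bar w_\infty\}\ge0 .$$

Taking $\pi\equiv\rho$ shows that $\log(r\bar s)\le\log(r\bar w_\infty)\le\log(r\bar s/\rho)+|y|$. Thus $\log(r\bar w_\infty)\in L^1(\mu)$.

*Step 4: Convergence of the value.* Let $y_m,N_m$ correspond to $\pi_m^\star$. By (C.1), with all integrals against $\mu$,

$$F_m(\pi_m^\star)\ge\int k_m\log(r\bar w_\infty)+\int k_mN_m+\int k_m\log\frac{k_m}{1+y_m}-\int k_m\log k_m. \tag{C.3}$$

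By Step 1, the first term tends to $J(\pi_\infty)$ and the last tends to zero. The two middle terms are nonnegative.

For $\tau\in(0,1)$, the policy $(1-\tau)\pi_\infty+\tau\rho$ has weight at most $w_\infty/(1-\tau)$. Step 2 gives

$$\limsup_m F_m(\pi_m^\star)\le J(\pi_\infty)-\log(1-\tau).$$

Letting $\tau\to0$ shows that $F_m(\pi_m^\star)\to J(\pi_\infty)$, which proves (3.4). It also shows that both middle terms in (C.3) tend to zero.

*Step 5: Convergence of the policy.* Pinsker's inequality and Step 1 give $y_m\to0$ in $L^1(\mu)$. Also, $N_m\to0$ in measure. Hence $\bar w_{\pi_m^\star}/\bar w_\infty\to1$ in measure. The identity

$$w_\pi-w_\infty+\frac{v(\pi-\pi_\infty)}{\pi_\infty^2}=\frac{v(\pi-\pi_\infty)^2}{\pi\pi_\infty^2}$$

and (C.2) imply

$$\mathbb E[v(\pi_m^\star-\pi_\infty)^2\mid T]\le\bar w_{\pi_m^\star}-\bar w_\infty+\bar w_\infty y_m .$$

The right side tends to zero in $\mu$-measure, and hence in probability. Since $v>0$, the conditional Markov inequality gives $\pi_m^\star\to\pi_\infty$ in probability. The policies are bounded, so they converge in $L^1$. □

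**Remark C.1.** Take $X=T$, $r=1$ and $s=v$. Then $\pi_\infty=\rho$, and (C.2) is an equality even without the constraint $\pi\le1$. The proof therefore applies to the uncapped minimizers. It shows that the normalized $\ell_1$ Lewis measure of $\sqrt v\,\Phi\subset L^1(\mu)$ tends to $\mu$ in total variation whenever $v,\log v\in L^1(\mu)$.

## D PROOF OF THE SECOND-ORDER EXPANSION

For a positive continuous function $W$ on the circle, let

$$H(W)=p^{-1}W\,\phi^\top\Big(\int W\phi\phi^\top d\mu\Big)^{-1}\phi .$$

Let $\mathcal A_0$ and $\mathcal A_1$ be the Banach algebras with norms $\sum_k|g_k|$ and $\sum_k(1+|k|)|g_k|$. Every $C^2$ function belongs to $\mathcal A_1$. All remainders below are uniform on the circle.

**Lemma D.1.** *Let $\omega>0$ be $C^2$, and let $\beta\in\mathcal A_0$ be real. If continuous functions $q_m$ satisfy $q_m=1+\beta/p+o(1/p)$, then*

$$H(\omega/q_m)=1+p^{-1}|D|\log\omega+o(1/p).$$

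**Proof.** We first recall the classical Bernstein–Szegő calculation. Let $R$ be a positive trigonometric polynomial of degree at most $p$. By the Fejér–Riesz theorem, $R$ is a constant multiple of $|Q|^2$, where $Q(z)=\prod_{j=1}^p(1-\bar\alpha_jz)$, $z=e^{it}$ and $|\alpha_j|<1$.

The complexification of $\Phi$ is $z^{-m}$ times the polynomials of degree less than $p$. So $pH(1/R)$ is the diagonal of the projection kernel onto $\{U/Q:\deg U<p\}$ in $L^2(\mu)$. That space has the Takenaka–Malmquist orthonormal basis

$$\frac{\sqrt{1-|\alpha_j|^2}}{1-\bar\alpha_jz}\prod_{i<j}\frac{z-\alpha_i}{1-\bar\alpha_iz},\qquad j=1,\dots,p .$$

Summing the squared moduli gives

$$pH(1/R)=\sum_j\frac{1-|\alpha_j|^2}{|1-\bar\alpha_jz|^2}=p+2\operatorname{Re}\sum_j\sum_{k\ge1}(\bar\alpha_jz)^k=p-|D|\log R. \tag{D.1}$$

Now let $S_m$ be the $m$th Fourier partial sum, and put

$$R_m=S_m(1/\omega)\,\{1+S_m\beta/p\}.$$

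This has degree at most $2m<p$. Since $1/\omega\in\mathcal A_1$, we have $\|S_m(1/\omega)-1/\omega\|_\infty=o(1/p)$. Also, $S_m\beta\to\beta$ uniformly. Hence $\omega R_m/q_m=1+o(1/p)$, and $R_m>0$ for large $m$.

Multiplying $W$ by a function with values in $[e^{-\epsilon},e^\epsilon]$ changes $H(W)$ by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. Therefore $H(\omega/q_m)=H(1/R_m)\{1+o(1/p)\}$.

By dominated convergence of the Fourier series, $S_m\beta/p\to0$ in $\mathcal A_1$. Thus $\omega R_m\to1$ in $\mathcal A_1$, and the power series for the logarithm gives $\log(\omega R_m)\to0$ in $\mathcal A_1$. So $-|D|\log R_m\to|D|\log\omega$ uniformly, and (D.1) finishes the proof. □

**Proof of Theorem 3.** Put $\omega=vr^2$, $\gamma=|D|\log\omega\in\mathcal A_0$ and $q=r\pi/\rho$. Then $V(\pi)=\rho^{-1}\int(\omega/q)\phi\phi^\top d\mu$. When the cap is slack, (3.1) and the budget constraint together become $q=H(\omega/q)$.

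Following Cohen and Peng (2015), consider the map

$$\mathcal S(q)=\sqrt{q\,H(\omega/q)}=\Big\{p^{-1}\omega\,\phi^\top\Big(\int\frac\omega q\phi\phi^\top d\mu\Big)^{-1}\phi\Big\}^{1/2}.$$

It preserves order and is homogeneous of degree $1/2$. It is therefore a $1/2$-contraction on positive continuous functions, in the complete metric $\|\log q-\log q'\|_\infty$. Its fixed point $q^\star$ satisfies $q^\star=H(\omega/q^\star)$ and so integrates to one.

By Lemma D.1, $\mathcal S$ moves $1+\gamma/p$ by $o(1/p)$. The distance to the fixed point is at most twice that amount, so

$$q^\star=1+\gamma/p+o(1/p).$$

For large $m$ we have $\rho q^\star/r<1$, and Lemma 1 identifies this policy with $\pi_m^\star$. The same argument for the surrogate gives $\hat q=1+\hat\gamma/p+o(1/p)$, where $\hat\gamma=|D|\log(\hat vr^2)$.

Put $\tilde q=H(\omega/\hat q)$. Applying the lower bound in Lemma A.1(i) in both directions gives

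$$\mathrm{KL}(q^\star\|\hat q)\le F(\hat\pi_m)-F(\pi_m^\star)\le\int\tilde q\log\frac{q^\star}{\hat q}\,d\mu\le\mathrm{KL}(\tilde q\|\hat q).$$

By Lemma D.1, $\tilde q=1+\gamma/p+o(1/p)$. The three functions $q^\star,\hat q,\tilde q$ are probability densities. Expanding $x\log x-x+1$ at $x=1$ shows that both outer terms equal

$$\frac1{2p^2}\int(\gamma-\hat\gamma)^2d\mu+o(p^{-2}).$$

Finally, $\gamma-\hat\gamma=|D|\log(v/\hat v)$. By Parseval's identity, this has the same $L^2(\mu)$ norm as $\{\log(v/\hat v)\}'$. □
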